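\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\nd}{\mathsf{v}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ML}{ML}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{The Price of One Volatility Control: Dimension-Free Query Complexity of Strongly Convex Control Problems with Linear Dynamics}
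\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant in the exponent, how many evaluations of the cost functions are needed in the worst case to solve a stochastic control problem to accuracy $\epsilon$. The problems have linear dynamics driven by one Brownian motion, convex control constraints, costs with Lipschitz gradients, data that are Lipschitz in time, and a strongly convex objective. The state and the control may have any dimension. If the diffusion coefficient is uncontrolled, a multilevel Monte Carlo version of the proximal policy gradient method uses polynomially many evaluations in $1/\epsilon$. If it is controlled, the method uses $\exp(O(\log^2(1/\epsilon)))$ evaluations. Neither bound depends on the dimensions. Conversely, every randomised algorithm needs $\exp(\Omega(\log^2(1/\epsilon)))$ evaluations on a family of problems with at most $1/\epsilon$ state variables and a single nonnegative scalar control, which acts on the volatility of one coordinate. The upper bound rests on a dimension-free estimate for the time regularity of the optimal control. The lower bound embeds a recursive monotonicity test in the martingale part of the adjoint equation.
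\end{abstract}

\section{Introduction}

Gradient methods are a standard tool for stochastic control problems whose state has too many components for a grid. The proximal policy gradient method (PPGM) takes a gradient step on the Hamiltonian, computed from the adjoint backward stochastic differential equation (BSDE), and projects the result on the constraint set. Its convergence theory counts iterations, each of which requires the solution of a BSDE. Whether the method escapes the curse of dimensionality depends on a different number, namely the total work needed to reach a given accuracy.

Reisinger, Stockinger and Zhang \cite{RSZ} prove linear convergence of the PPGM when the diffusion coefficient is uncontrolled. Davey and Zheng \cite{DZ} allow a controlled diffusion coefficient, for linear dynamics and sufficiently convex costs. Their update involves both components $(Y,Z)$ of the adjoint process, and their proof avoids the regularity of $Z$. They report that their implementations scale well with the dimension, and they point out that the error of the BSDE solver lies outside their analysis. Iteration counts for related schemes with controlled diffusion are given in \cite{KSS,YDT}.

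Bounds on the total work are available for semilinear equations. Multilevel Picard methods \cite{EHJK,HJK} and their recent variant \cite{RLP} solve classes of such equations at a cost polynomial in the dimension and in $1/\epsilon$. These results cover problems in which only the drift is controlled, whereas a controlled diffusion coefficient makes the Hamilton--Jacobi--Bellman equation fully nonlinear. In discrete time, the nested sampling bounds of Lan and Zhou \cite{LZ} grow exponentially with the number of stages. Zhang and Jaillet \cite{ZJ} evaluate the iterates of a first order method recursively along one scenario, an idea that we also use.

This paper finds the cost of the problems in \cite{DZ}, under the additional assumption that the data are Lipschitz in time. We measure cost by the number of evaluations of the running cost, the terminal cost and their gradients. The dynamics are linear with one Brownian motion, the gradients of the costs are Lipschitz, and the gradient step is a contraction with factor $\rho<1$. The worst-case cost of accuracy $\epsilon$, over all dimensions of the state and control, turns out to be
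\[
\exp\Big(\Theta\Big(\frac{\log^2(1/\epsilon)}{\log(2/\rho)}\Big)\Big)
\]
for small $\epsilon$, with constants that depend only on the bounds on the data and on a lower bound for $1-\rho$. When the diffusion coefficient is uncontrolled the cost is polynomial in $1/\epsilon$. The curse of dimensionality is therefore absent from this class, but the polynomial bounds of the semilinear theory do not extend to it. One scalar volatility control is already as expensive, up to the constant in the exponent, as any number of them.

The upper bound requires a time step that does not depend on the dimension. Rates for piecewise constant controls are known for the value function \cite{JPR} and for a class of linear-convex mean field problems \cite{RSZ2}. We are not aware of a dimension-free rate for the optimal control when it enters the diffusion coefficient, and this is where the regularity of $Z$ is needed. We introduce a norm that measures the fractional smoothness of the Malliavin derivative in its time parameter. Martingale representation is an isomorphism in this norm, so a PPGM step loses no regularity. The iterates are then sampled with the telescoping device of \cite{EHJK}.

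The lower bound exploits the sign of $Z$. A no-short-selling constraint keeps the martingale integrand of an increasing function of the noise and removes that of a decreasing function. One PPGM step thus decides whether a function is nearly increasing or nearly decreasing, and this is expensive to decide from its values. We compose the test with itself many times inside one convex problem. Several ideas come from query complexity. The recursion resembles recursive Fourier sampling \cite{BV}. Random threshold functions with matching moments were used for monotonicity testing in \cite{CST}, and noise was used against adaptive testers in \cite{BB}. Our simulation of one level by the next follows \cite{GLSS}.

The main contributions, all within the class just described, are a dimension-free rate for the time discretisation of the optimal control (Theorem \ref{thm_reg}), an implementation of the PPGM with a dimension-free bound on its total number of queries (Theorem \ref{thm_upper}), and a matching lower bound for all randomised algorithms (Theorem \ref{thm_lower}).

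Section \ref{sec_problem} sets up the problem and states these results. Section \ref{sec_impl} describes the algorithm, Section \ref{sec_examples} constructs the hard examples, and Section \ref{sec_conc} lists open questions. The proofs are collected in the Appendix.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The space of square integrable progressively measurable processes on $[0,1]$ is $\HH^2$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and $\E_t$ is conditional expectation at time $t$. The letter $c$ denotes absolute constants. The letter $K\ge1$ denotes constants that depend only on $L$ and $\max\{\rho,1/2\}$, where $L$ and $\rho$ are defined below. Both may change from line to line, and neither depends on any dimension.

Given an integer $N$, put $h=1/N$ and $t_i=ih$. Let $\HH_h\subset\HH^2$ consist of the processes that equal an $\mathcal F_{t_i}$-measurable variable on each $[t_i,t_{i+1})$, and let $\Pi$ be the orthogonal projection on $\HH_h$.

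\section{Problem Formulation and Main Results}\label{sec_problem}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$, and let $U\subset\R^m$ be closed and convex. A control $u\in\HH^2$ is admissible if it takes values in $U$. The state takes values in $\R^n$ and solves
\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t)\,dt+(C_tX_t+D_tu_t)\,dW_t,\qquad X_0=x_0 .
\end{equation}
The value $V$ is the infimum over admissible controls of
\[
J(u)=\E\Big[\int_0^1f_t(X_t,u_t)\,dt+g(X_1)\Big].
\]

\begin{assumption}\label{ass_data}
For some $L\ge1$ the following hold.
\begin{enumerate}
\item $0\in U$, $|x_0|\le L$, and $A,B,C,D$ are bounded by $L$ and $L$-Lipschitz in $t$.
\item The functions $f_t$ and $g$ vanish at the origin. Their gradients are $L$-Lipschitz and are bounded by $L$ at the origin. Moreover $|\nabla f_t(z)-\nabla f_s(z)|\le L|t-s|(1+|z|)$ for all $z=(x,u)$.
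\end{enumerate}
\end{assumption}

The gradient of $J$ in $\HH^2$ is $\nabla J(u)_t=B_t^\top Y_t+D_t^\top Z_t+\partial_uf_t(X_t,u_t)$, where
\begin{equation}\label{adjoint}
dY_t=-\big(A_t^\top Y_t+C_t^\top Z_t+\partial_xf_t(X_t,u_t)\big)\,dt+Z_t\,dW_t,\qquad Y_1=\nabla g(X_1);
\end{equation}
see \cite[Section 2]{DZ}. By the usual $L^2$ estimates \cite{Zhang}, $\nabla J$ is $K$-Lipschitz and $\|\nabla J(0)\|\le K$.

\begin{assumption}\label{ass_conv}
There are $\tau\in(0,L]$ and $\rho\in(0,1)$ such that, for all $u,v\in\HH^2$,
\[
\|u-v-\tau(\nabla J(u)-\nabla J(v))\|\le\rho\|u-v\| .
\]
\end{assumption}

Under Assumption \ref{ass_data}, such $\tau$ and $\rho$ exist exactly when $J$ is strongly convex. The proof of \cite[Theorem 2.3]{DZ} derives this inequality from either the standard or the singular condition of that paper. We write $\mathcal P(L,\rho)$ for the class of problems, with arbitrary $n$ and $m$, that satisfy both assumptions.

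Let $\prox_U$ be the projection on $U$. The PPGM is the iteration
\begin{equation}\label{ppgm}
u^0=0,\qquad u^{k+1}=\prox_U\big(u^k-\tau\nabla J(u^k)\big).
\end{equation}
It is a contraction whose fixed point is the unique optimal control $u^*$. Hence
\begin{equation}\label{linear}
\|u^*\|\le K,\qquad\|u^k-u^*\|\le K\rho^k .
\end{equation}

\begin{remark}
Iteration \eqref{ppgm} is equation (9) of \cite{DZ}, to which the contraction argument of that paper applies. In general it differs from the sequence of controls produced by the feedback update in \cite{DZ}, because a new feedback is evaluated along a new state process. Our upper bound uses \eqref{ppgm} only. The lower bound applies to feedback methods as well.
\end{remark}

\begin{definition}
An algorithm is given $L,\rho,\tau,x_0,U,A,B,C,D$. It learns about the costs through queries, each of which returns $(f,\nabla f)$ or $(g,\nabla g)$ at a point of its choice. It may be adaptive and randomised, and only queries are counted. We consider two tasks with accuracy $\epsilon$.
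\begin{enumerate}
\item Value task: return $\hat V$ with $\E|\hat V-V|\le\epsilon$.
\item Control task: given the path of $W$, return a path $\hat u$ with $\E\int_0^1|\hat u_t-u^*_t|^2dt\le\epsilon^2$.
\end{enumerate}
\end{definition}

The first result says that a grid of polynomial size resolves the optimal control in every dimension.

\begin{theorem}\label{thm_reg}
There is $\gamma\in(0,1/4]$, depending only on $L$ and $\max\{\rho,1/2\}$, such that for every problem in $\mathcal P(L,\rho)$ and every $N$,
\[
\|u^*-\Pi u^*\|+\|\nabla J(u^*)-\Pi\nabla J(u^*)\|\le Kh^\gamma .
\]
\end{theorem}

The next two theorems are the main result.

\begin{theorem}\label{thm_upper}
Let $0<\epsilon\le\rho/2$. On $\mathcal P(L,\rho)$, both tasks are solved by means of Algorithm \ref{alg} with at most
\[
\exp\Big(K\,\frac{\log^2(1/\epsilon)}{\log(2/\rho)}\Big)
\]
queries. If $D=0$, then $\epsilon^{-K}$ queries suffice. For each realisation of the algorithm's own randomness, the returned control is adapted and takes values in $U$.
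\end{theorem}

\begin{theorem}\label{thm_lower}
There is an absolute constant $c_0>0$ with the following property. Let $L\ge1$, $\rho\in(0,1)$ and $0<\epsilon\le(\rho/2)^{1/c_0}$. An algorithm that solves either task on $\mathcal P(L,\rho)$ makes, on some problem, an expected number of queries of at least
\[
\exp\Big(c_0\,\frac{\log^2(1/\epsilon)}{\log(2/\rho)}\Big).
\]
This remains true on the subclass where $n\le1/\epsilon$, $m=1$, $U=[0,\infty)$, $f=u^2/2$, $A=B=0$ and $D$ is a constant coordinate vector.
\end{theorem}

\begin{remark}
For $\rho\le1/2$, the PPGM reaches accuracy $\epsilon$ in about $\log(1/\epsilon)/\log(1/\rho)$ iterations. The theorems say that, with a controlled diffusion coefficient, each iteration multiplies the cost by a power of $1/\epsilon$, and that no other method does better. Since $n\le1/\epsilon$ in Theorem \ref{thm_lower}, no algorithm is polynomial in $n$ and $1/\epsilon$ jointly. After the costs are divided by $\rho$, the hard examples fall under the standard case of \cite{DZ} with convexity parameter $\mu=1/\rho$, which can be as large as desired.
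\end{remark}

\section{Implementation}\label{sec_impl}

\subsection{Time Discretisation}

Put $w_i=W_{t_{i+1}}-W_{t_i}$ and $A_i=A_{t_i}$, and likewise for the other coefficients. Let $\lambda_i=h$ for $i<N$ and $\lambda_N=1$. Adapted sequences $(z_i)_{i\le N}$ carry the norm $\|z\|^2=\sum_i\lambda_i\E|z_i|^2$. A control in $\HH_h$ is such a sequence with $u_N=0$. Define
\[
\Phi_{i,j}=(I+hA_{j-1}+w_{j-1}C_{j-1})\cdots(I+hA_i+w_iC_i),\qquad
\Theta_{ij}=\Phi_{i+1,j}\big(B_i+h^{-1}w_iD_i\big),
\]
with $\Phi_{i,i}=I$. The Euler scheme for \eqref{state} gives the state-control sequence $z^0+\LL u$, where $z^0_j=(\Phi_{0,j}x_0,0)$. The operator $\LL$ and its adjoint, which acts on pairs $p=(p^x,p^u)$, are
\[
(\LL u)_j=\Big(h\sum_{i<j}\Theta_{ij}u_i,\ u_j\Big),\qquad
(\LL^*p)_i=p^u_i+\sum_{j>i}\lambda_j\E_{t_i}\big[\Theta_{ij}^\top p^x_j\big].
\]
Let $\mathsf f_i=f_{t_i}$ for $i<N$ and $\mathsf f_N(x,u)=g(x)$. The discrete objective is $J_h(u)=\sum_i\lambda_i\E\,\mathsf f_i((z^0+\LL u)_i)$. With $\Psi_i(x,u)=(0,u)-\tau\nabla\mathsf f_i(x,u)$, the discrete PPGM step is
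\[
\mathcal T_hu=\prox_U\big(u-\tau\nabla J_h(u)\big)=\prox_U\big(\LL^*\Psi(z^0+\LL u)\big).
\]

\subsection{Multilevel Algorithm}

A \emph{site} is a tuple $(i,w_0,\dots,w_{i-1})$. A \emph{field} $F$ is a rule that returns a vector when called at a site, using fresh independent randomness at each call. Its norm includes the expectation over this randomness, and $\bar F$ denotes its mean over this randomness. A call of $F-F'$ is the difference of independent calls at the same site. Control fields vanish at $i=N$.

Put $\nu_{ij}=1+\E|\Theta_{ij}|^2$ and $\nu=\max_{i<j}\nu_{ij}$. We sample $\LL$ and $\LL^*$ as follows.
\begin{itemize}
\item To call $\widehat{\LL}F$ at $(j,w_0,\dots,w_{j-1})$, draw $i$ uniformly from $\{0,\dots,N-1\}$. Return
\[
\big(\ind_{i<j}\,\Theta_{ij}F(i,w_0,\dots,w_{i-1}),\ F(j,w_0,\dots,w_{j-1})\big).
\]
\item To call $\widehat{\LL^*}F$ at $(i,w_0,\dots,w_{i-1})$, draw $j\in\{0,\dots,N\}$ with probability $\lambda_j/2$. If $j>i$, draw new increments $w_i,\dots,w_{j-1}$ from the law with density $(1+|\Theta_{ij}|^2)/\nu_{ij}$ relative to the Gaussian law. Return
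\[
F^u(i,w_0,\dots,w_{i-1})+\ind_{j>i}\,\frac{2\nu_{ij}}{1+|\Theta_{ij}|^2}\,\Theta_{ij}^\top F^x(j,w_0,\dots,w_{j-1}).
\]
\end{itemize}
Let $\KK$ be $\LL$ or $\LL^*$, and let $M$ be an integer. For fields $F^0,\dots,F^k$ and $F^{-1}=0$, define the field
\[
\ML_k(\KK;F)=\sum_{l=0}^k\big(\text{average of $M^{k-l+1}$ independent calls of }\widehat\KK(F^l-F^{l-1})\big).
\]

\begin{algorithm}[Multilevel PPGM]\label{alg}
Given $N$, $M$ and $k_*$, set $\bu^0=0$ and define recursively, for $0\le k<k_*$,
\[
\bp^k=\Psi\big(z^0+\ML_k(\LL;\bu)\big),\qquad\bu^{k+1}=\prox_U\big(\ML_k(\LL^*;\bp)\big).
\]
On $[t_i,t_{i+1})$, apply the control obtained by calling $\bu^{k_*}$ at the observed site.
\end{algorithm}

Each evaluation of $\Psi$ is one query. To estimate $V$, we run this control along independent Brownian paths and average the realised Euler costs. The parameters are chosen in the proof of Theorem \ref{thm_upper}.

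\section{Examples of Maximal Complexity}\label{sec_examples}

Fix $\rho\le1/2$ and an integer $d\ge2$. In this section and in Appendix \ref{app_lower} the letters $N$ and $h$ are redefined by
\[
r=\rho/16,\quad q=\lceil r^{-8d}\rceil,\quad N=q^{32},\quad h=\frac1{Nd},\quad a=h^8,\quad a_j=ar^{d-j}\quad(1\le j\le d).
\]

\subsection{Dynamics}

Divide $[0,1]$ into $d$ equal blocks $I_1,\dots,I_d$, and each block into $N$ cells of length $h$. Let $\sigma^i_t$ be the distance from $t$ to the complement in $\R$ of the $i$-th cell. The state consists of a coordinate constantly equal to $1$, an uncontrolled vector $\zeta\in\R^{Nd}$ and a scalar $X$, with
\[
d\zeta^i_t=\sigma^i_t\,dW_t,\qquad dX_t=u_t\,dW_t,\qquad\zeta_0=0,\quad X_0=0 .
\]
Because of the constant coordinate, this has the form \eqref{state}. We take $U=[0,\infty)$, $f=u^2/2$ and $\tau=1$. The variables $\zeta^i_1$ are independent centred Gaussians with variance $h^3/12$. Their signs in block $j$ form a vector $\omega^j\in\{\pm1\}^N$.

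\subsection{Random Labels}

Consider the tree of depth $d$ in which the children of every inner node are indexed by $\{\pm1\}^N$. The Brownian path selects the nodes $\nd_j=(\omega^1,\dots,\omega^j)$, where $\nd_0$ is the root.

Each node receives a label in $\{\pm1\}$, starting from a given root label $\ell_0$. At an inner node with label $b$, draw independent Bernoulli variables $\beta_1,\dots,\beta_N$ with mean $q^{-16}$, and put
\[
s_k=b\,q^{-8}(\beta_k-q^{-16}).
\]
Given $s$, the children are labelled independently. Child $\omega$ receives $+1$ with probability $\varsigma(q\,s\cdot\omega)$, where $\varsigma(x)=1/(1+e^{-x})$. All these draws are independent of $W$. We write $\ell_j$ for the label of $\nd_j$.

Most of the $\ell^2$ norm of $s$ lies in the entries with sign $b$. The labels of the children are therefore close to an increasing function of $\omega$ if $b=1$, and to a decreasing function if $b=-1$. The first two moments of $s$ do not depend on $b$, which makes the two cases hard to tell apart.

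\subsection{Terminal Cost}

For $\theta\in[0,1]$ and $\mathbf b\in\{\pm1\}^d$ put
\[
x(\theta,\mathbf b)=\theta a_1b_1+\sum_{j=2}^da_jb_j\ind_{b_{j-1}=1},\qquad y(\mathbf b)=\sum_{j=1}^{d-1}a_jb_j .
\]

\begin{lemma}\label{lem_digits}
There is a $(\rho/2)$-Lipschitz function $\varphi\colon\R\to[-a,a]$ such that $\varphi(x(\theta,\mathbf b))=y(\mathbf b)$ for all $\theta$ and $\mathbf b$.
\end{lemma}

Fix a smooth compactly supported $\psi$ with $\psi(x)=x$ on $[-1,1]$. Fix a smooth $\chi\colon\R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. Let $\tilde\ell(\zeta)$ be the label of the leaf $\sign\zeta$ multiplied by $\prod_i\chi(\zeta^i/h^3)$. The terminal cost is
\[
g(\zeta,x)=G(x)-a\,\tilde\ell(\zeta)\psi(x),\qquad G(x)=-\int_0^x\varphi(x')\,dx' .
\]
Only $\tilde\ell$ is unknown to the algorithm, and any query can be answered from one leaf label.

The example works as follows. The constraint lets the signal $a_j\ell_j$ pass into $X$ during block $j$ exactly when $\ell_{j-1}=1$, up to a small error. The terminal state thus stores the labels along the path as digits of different sizes. The function $\varphi$ reads these digits and returns each label as the signal for the preceding block.

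\section{Conclusion}\label{sec_conc}

For strongly convex problems with linear dynamics, one Brownian motion and data as in Assumption \ref{ass_data}, the worst-case number of queries is bounded independently of the dimensions. It is polynomial in $1/\epsilon$ without volatility control and of order $\exp(\Theta(\log^2(1/\epsilon)))$ with one or more volatility controls. In the second case a multilevel PPGM is optimal up to the constant in the exponent.

Several questions remain. We have not tracked the dependence on the number of Brownian motions, or on $\rho$ as $\rho\to1$. The upper bound counts queries and does not include the arithmetic cost of projecting on $U$ or of sampling the tilted laws in Section \ref{sec_impl}. The hard examples use a control constraint and have no uniform bound on third derivatives, so smoother problems may be cheaper.

\appendix
\section{Proofs}

We use the standard $L^2$ and $L^4$ estimates for \eqref{state} and \eqref{adjoint}; see \cite{Zhang,BDHPS}. They follow from It\^o's formula, the Burkholder--Davis--Gundy inequality and Gronwall's lemma, applied to Euclidean norms. Their constants therefore do not depend on $n$ or $m$.

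\subsection{Regularity}

For a function $\phi$ from $[0,1]$ to a Hilbert space, put
\[
\|\phi\|_\sH^2=\int_0^1|\phi_t|^2dt+\int_0^1\!\!\int_0^1\frac{|\phi_t-\phi_s|^2}{|t-s|^{3/2}}\,ds\,dt .
\]
This is the Sobolev norm of order $1/4$. The fractional Hardy inequality \cite[Theorem 1.1]{FS} bounds $\int_\R|\phi_t|^2|t|^{-1/2}dt$ by a constant times the corresponding double integral over $\R^2$. We apply it to each coordinate of an extension of $\phi$ and obtain $\int_0^1|\phi_t|^2|t-s|^{-1/2}dt\le c\|\phi\|_\sH^2$ for all $s\in[0,1]$. Consequently, for every interval $I\subset[0,1]$,
\begin{equation}\label{hardy}
\|\ind_I\phi\|_\sH\le c\|\phi\|_\sH,\qquad\int_0^h|\phi_t|^2dt\le c\sqrt h\,\|\phi\|_\sH^2 .
\end{equation}
For the first bound, note that the pairs with $t\in I$ and $s\notin I$ contribute at most $c\int|\phi_t|^2\operatorname{dist}(t,\partial I)^{-1/2}dt$.

Given $v\in\HH^2$, replace it by $0$ on the first cell, and on every other cell by its average over the preceding cell. The result lies in $\HH_h$. Jensen's inequality and \eqref{hardy} give
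\begin{equation}\label{proj}
\|v-\Pi v\|^2\le c\sqrt h\;\E\|v\|_\sH^2 .
\end{equation}
If $dX=\beta\,dt+\sigma\,dW$, then $\E|X_t-X_s|^2\le2\int_s^t\E(|\beta|^2+|\sigma|^2)$. Fubini's theorem gives
\begin{equation}\label{ito}
\E\|X\|_\sH^2\le c\big(\E|X_0|^2+\|\beta\|^2+\|\sigma\|^2\big).
\end{equation}

Let $\sD$ be the Malliavin derivative \cite{Nualart}. For a random vector $\xi$ and an adapted process $v$, define
\[
|\xi|_*^2=\E|\xi|^2+\E\|\sD_\cdot\xi\|_\sH^2,\qquad
\|v\|_*^2=\E\|v\|_\sH^2+\int_0^1|v_t|_*^2\,dt,
\]
with value $+\infty$ if the derivatives do not exist. Both are complete Hilbert norms stronger than the $L^2$ norm, so they are lower semicontinuous under $L^2$ convergence.

\begin{lemma}\label{lem_norm}
\begin{enumerate}
\item If $F$ is Lipschitz, then $|F(\xi)|_*\le|F(0)|+\operatorname{Lip}(F)|\xi|_*$. If $F_t$ satisfies the conditions imposed on $\nabla f_t$ in Assumption \ref{ass_data}, then $\|F(v)\|_*\le K(1+\|v\|_*)$.
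\item $|\E_t\xi|_*\le c|\xi|_*$.
\item If $\xi=\int_0^1v\,dW$ with $v\in\HH^2$, then $c^{-1}\|v\|_*\le|\xi|_*\le c\|v\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For smooth $F$ we have $\sD_sF(\xi)=F'(\xi)\sD_s\xi$, and the matrix $F'(\xi)$ does not depend on $s$. This proves the first bound in part 1, and general $F$ follows by mollification. The second bound uses in addition that $|F_t(v_t)-F_s(v_s)|\le L|v_t-v_s|+L|t-s|(1+|v_s|)$. Part 2 follows from $\sD_s\E_t\xi=\ind_{s\le t}\E_t\sD_s\xi$, Jensen's inequality and \eqref{hardy}.

For part 3, write the chaos expansion $\xi=\sum_{p\ge1}I_p(k_p)$ with symmetric kernels $k_p$. For a function of $(s_1,\dots,s_p)$, let $\|\cdot\|_{(i)}$ be the norm that is $\sH$ in $s_i$ and $L^2$ in the other variables. Let $\chi_j$ be the indicator of the set where $s_j$ is the largest variable. Then $v_t=\sum_pp\,I_{p-1}\big((k_p\chi_p)(\cdot,t)\big)$. Orthogonality of the chaoses gives
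\begin{align*}
\E\|\sD\xi\|_\sH^2&=\sum_pp\,p!\,\|k_p\|_{(1)}^2,\\
\E\|v\|_\sH^2+\int_0^1\E\|\sD v_t\|_\sH^2dt&=\sum_pp\,p!\,\Big(\|k_p\chi_p\|_{(p)}^2+(p-1)\|k_p\chi_p\|_{(1)}^2\Big)
=\sum_pp\,p!\sum_{j=1}^p\|k_p\chi_j\|_{(1)}^2 ,
\end{align*}
where the last step uses the symmetry of $k_p$.

Fix distinct $s_2,\dots,s_p$ with maximum $\bar s$. As functions of $s_1$, only two of the $\chi_j$ are nonzero, namely $\ind_{s_1>\bar s}$ and $\ind_{s_1<\bar s}$. By \eqref{hardy} and the triangle inequality,
\[
\tfrac12\|k_p\|_{(1)}^2\le\sum_{j=1}^p\|k_p\chi_j\|_{(1)}^2\le c\|k_p\|_{(1)}^2 ,
\]
with $c$ independent of $p$. Together with $\E|\xi|^2=\|v\|^2$, this proves part 3.
\end{proof}

\begin{lemma}\label{lem_grad}
Under Assumption \ref{ass_data}, $\|\nabla J(u)\|_*\le K(1+\|u\|_*)$.
\end{lemma}

\begin{proof}
Put $R=1+\|u\|_*$, which we may assume finite. Let $X^{(j)}$ be the Picard iterates for \eqref{state}, started at $x_0$. The $L^2$ estimates and \eqref{ito} give $\E\|X^{(j)}\|_\sH^2\le KR^2$ for all $j$. By \eqref{hardy},
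\[
\|\ind_{[0,t]}v\|_*^2\le c\,\E\|v\|_\sH^2+\int_0^t|v_s|_*^2ds .
\]
Apply this to $v=CX^{(j)}+Du$ and use Lemma \ref{lem_norm}. We obtain
\[
|X^{(j+1)}_t|_*^2\le KR^2+K\int_0^t|X^{(j)}_s|_*^2\,ds .
\]
Induction and lower semicontinuity give $\sup_t|X_t|_*+\|X\|_*\le KR$. Lemma \ref{lem_norm} then yields $|\nabla g(X_1)|_*+\|\nabla f(X,u)\|_*\le KR$.

Now consider \eqref{adjoint} on an interval $I=[s,s']$ of length $\delta$, with terminal value $Y_{s'}$. Start the Picard iteration at zero and put $\phi^{(j)}=A^\top Y^{(j)}+C^\top Z^{(j)}+\partial_xf(X,u)$. Then
\[
Y^{(j+1)}_t=\E_t\Big[Y_{s'}+\int_t^{s'}\phi^{(j)}_{t'}\,dt'\Big],
\]
and $Z^{(j+1)}$ is the restriction to $I$ of the martingale integrand of $Y_{s'}+\int_I\phi^{(j)}$. Let $m_j=\sup_{t\in I}|Y^{(j)}_t|_*+\|\ind_IZ^{(j)}\|_*$. Parts 2 and 3 of Lemma \ref{lem_norm}, \eqref{hardy} and the Cauchy--Schwarz inequality give
\[
m_{j+1}\le c|Y_{s'}|_*+K\sqrt\delta\,(m_j+R).
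\]
Choose $\delta$, depending only on $L$, so that $K\sqrt\delta\le1/2$ and the iteration converges in $L^2$. The limit satisfies $\sup_I|Y_t|_*+\|\ind_IZ\|_*\le c|Y_{s'}|_*+R$.

Working backwards through at most $K$ such intervals gives $\sup_t|Y_t|_*+\|Z\|_*\le KR$, and \eqref{ito} bounds $\E\|Y\|_\sH^2$. The claim follows from the formula for $\nabla J$ and part 1 of Lemma \ref{lem_norm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_reg}]
The map $\prox_U$ is $1$-Lipschitz and fixes $0$. Lemmas \ref{lem_norm} and \ref{lem_grad} therefore give $\|u^k\|_*+\|\nabla J(u^k)\|_*\le K_0^{k+1}$ for a constant $K_0\ge2$ of the same type as $K$. Put $\bar\rho=\max\{\rho,1/2\}$. By \eqref{linear} and \eqref{proj}, the quantity to be estimated is at most $K(\bar\rho^k+K_0^kh^{1/4})$ for every $k$. Take the largest $k$ with $(K_0/\bar\rho)^k\le h^{-1/4}$. This gives the claim with $\gamma=\log(1/\bar\rho)/(4\log(K_0/\bar\rho))$.
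\end{proof}

\subsection{Upper Bound}

\begin{lemma}\label{lem_euler}
We have $\|\LL\|\le K$ and $\|z^0\|\le K$. For all $u\in\HH_h$,
\[
\|\mathcal T_hu-u^*\|\le\rho\|u-u^*\|+Kh^\gamma(1+\|u\|).
\]
\end{lemma}

\begin{proof}
The first two bounds express the $L^2$ stability of the Euler scheme. Let $X$ and $X^h$ be the exact and Euler states for $u$. The It\^o isometry gives $\sum_i\int_{t_i}^{t_{i+1}}\E|X_t-X_{t_i}|^2dt\le Kh(1+\|u\|^2)$. With the Lipschitz continuity of the coefficients and Gronwall's lemma, this yields
\begin{equation}\label{euler}
\E|X_1-X^h_N|^2+\sum_{i<N}\int_{t_i}^{t_{i+1}}\E|X_t-X^h_i|^2dt\le Kh(1+\|u\|^2).
\end{equation}
For $v\in\HH_h$, let $\dot X$ solve \eqref{state} with control $v$ and initial state $0$. It satisfies \eqref{euler} with right side $Kh\|v\|^2$. We have
\[
\langle\nabla J(u),v\rangle=\E\Big[\int_0^1\nabla f_t(X_t,u_t)\cdot(\dot X_t,v_t)\,dt+\nabla g(X_1)\cdot\dot X_1\Big],
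\]
and $\langle\nabla J_h(u),v\rangle$ is given by the discrete version of this formula. Comparing the two gives $\|\nabla J_h(u)-\Pi\nabla J(u)\|\le K\sqrt h(1+\|u\|)$.

Put $y=u-\tau\nabla J(u)$ and $y^*=u^*-\tau\nabla J(u^*)$, so that $u^*=\prox_Uy^*$. Since $\Pi u=u$,
\[
\|\mathcal T_hu-u^*\|\le\|\Pi(y-y^*)\|+\|\Pi y^*-y^*\|+K\sqrt h(1+\|u\|).
\]
Assumption \ref{ass_conv} bounds the first term and Theorem \ref{thm_reg} the second.
\end{proof}

\begin{lemma}\label{lem_var}
For $\KK=\LL$ and $\KK=\LL^*$, the field $\widehat\KK F$ has mean $\KK\bar F$ and satisfies $\|\widehat\KK F\|^2\le6\nu\|F\|^2$. We have $\nu\le KN$, and $\nu\le K$ if $D=0$.
\end{lemma}

\begin{proof}
The means follow from the definitions. Since $\Theta_{ij}$ is independent of $w_0,\dots,w_{i-1}$ and $\sum_j\lambda_j=2$, we have $\|\widehat\LL F\|^2\le2\nu\|F\|^2$. In $\widehat{\LL^*}F$, the second term has second moment
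\[
\sum_{j>i}\frac{\lambda_j}2\,\E\Big[\frac{4\nu_{ij}|\Theta_{ij}^\top F^x_j|^2}{1+|\Theta_{ij}|^2}\Big]\le2\nu\|F\|^2 ,
\]
where the expectation is under the Gaussian law. Hence $\|\widehat{\LL^*}F\|^2\le(2+4\nu)\|F\|^2$.

For the bounds on $\nu$ it suffices to prove $\E|\Phi_{i,j}|^2\le K$, because $\Phi_{i+1,j}$ is independent of $w_i$. This concerns the operator norm, so we use a version of Davie's argument \cite{Davie}. Write $|\cdot|_2$ for the $L^2$ norm of the operator norm. With $\Delta=(j-i)h$, put
\[
\Xi_{i,j}=I+\Delta A_i+\Big(\sum_{i\le l<j}w_l\Big)C_i+\Big(\sum_{i\le l<l'<j}w_lw_{l'}\Big)C_i^2 .
\]
Then $\Xi_{i,i+1}=\Phi_{i,i+1}$. There is a constant $K_0$ such that, for $i<k<j$,
\[
|\Xi_{i,j}|_2\le1+K_0\sqrt\Delta,\qquad|\Xi_{k,j}\Xi_{i,k}-\Xi_{i,j}|_2\le K_0\Delta^{3/2}.
\]
The second bound holds because the terms of order up to $\Delta$ cancel and the coefficients are Lipschitz in time.

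We claim that $|\Phi_{i,j}-\Xi_{i,j}|_2\le8K_0\Delta^{3/2}$ when $\Delta\le\Delta_*$, for a small $\Delta_*$ depending only on $K_0$. We use induction on $j-i$. Split the interval into two parts with relative lengths $\eta$ and $1-\eta$ in $[1/3,2/3]$, so that $\eta^{3/2}+(1-\eta)^{3/2}\le3/4$. The two parts are independent, and hence
\[
|\Phi_{i,j}-\Xi_{i,j}|_2\le6K_0\Delta^{3/2}(1+K_0\sqrt\Delta)+64K_0^2\Delta^3+K_0\Delta^{3/2}\le8K_0\Delta^{3/2}.
\]
Finally, any $\Phi_{i,j}$ is a product of at most $K$ independent factors, each of which is a single step or covers a time of at most $\Delta_*$. Thus $|\Phi_{i,j}|_2\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
\textbf{Error.} Put $\varrho=\sqrt\rho$ and $\eta^2=\nu/(M\rho)$, and suppose that $\eta\le1/2$. Given the site, the summands in $\ML_k$ are independent and their means telescope. If $\|F^l-F^{l-1}\|\le b\varrho^{l-1}$ for $0\le l\le k$, Lemma \ref{lem_var} gives
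\begin{equation}\label{ml}
\|\ML_k(\KK;F)-\KK\bar F^k\|^2\le6\nu b^2\sum_{l=0}^k\frac{\varrho^{2(l-1)}}{M^{k-l+1}}\le12\,b^2\eta^2\varrho^{2k}.
\end{equation}

Let $R\ge1$ be a constant of type $K$ with $\|u^*\|\le R$, and let $k_*$ be the least integer with $R\varrho^{k_*}\le\epsilon$. We prove by induction that
\begin{equation}\label{induct}
\|\bu^k-u^*\|\le R\varrho^k,\qquad0\le k\le k_* .
\end{equation}
This holds for $k=0$. Suppose it holds up to some $k<k_*$. By Jensen's inequality it also holds for the means $\bar\bu^l$, and $\|\bu^l-\bu^{l-1}\|\le2R\varrho^{l-1}$ for $l\le k$.

The map $P(u)=\Psi(z^0+\LL u)$ is $K$-Lipschitz, and so is $\Psi$. By \eqref{ml},
\[
\|\bp^l-P(\bar\bu^l)\|\le K\eta\varrho^l,\qquad l\le k .
\]
Since $\|\bp^0\|\le K$, it follows that $\|\bp^l-\bp^{l-1}\|\le K\varrho^{l-1}$ for $0\le l\le k$. A second use of \eqref{ml} gives
\[
\|\bu^{k+1}-\mathcal T_h\bar\bu^k\|\le K\eta\varrho^k+\big\|\LL^*\big(\bar\bp^k-P(\bar\bu^k)\big)\big\|\le K\eta\varrho^k .
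\]
Lemma \ref{lem_euler} now yields, with a constant $K_1\ge1$ independent of $M$, $N$ and $k$,
\[
\|\bu^{k+1}-u^*\|\le\rho R\varrho^k+K_1\eta\varrho^k+K_1h^\gamma .
\]
Choose the least $N$ with $K_1h^\gamma\le(\varrho-\rho)\varrho^{k_*}/2$, and then the least $M$ with $K_1\eta\le(\varrho-\rho)/2$. The right side is then at most $R\varrho^{k+1}$, which proves \eqref{induct}. So $\bu^{k_*}$ solves the control task. Since $\varrho-\rho=\varrho(1-\varrho)$ and $\epsilon\le\rho/2$,
\begin{equation}\label{params}
k_*\le K\frac{\log(1/\epsilon)}{\log(2/\rho)},\qquad N\le\epsilon^{-K},\qquad M\le\frac{K\nu}{\rho^2}.
\end{equation}

\textbf{Value.} Let $\mathsf c(u)$ be the realised cost of $u$, so that $J(u)=\E\,\mathsf c(u)$. Let $\hat{\mathsf c}$ be the realised Euler cost of $\bu^{k_*}$. Assumption \ref{ass_data}, together with \eqref{linear}, \eqref{euler} and \eqref{induct}, gives
\[
\E|\hat{\mathsf c}-\mathsf c(u^{k_*})|+|J(u^{k_*})-V|\le K\epsilon .
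\]
Put $\|u\|_4^4=\E(\int_0^1|u_t|^2dt)^2$. The $L^4$ estimates give $\|u^{k+1}\|_4\le K(1+\|u^k\|_4)$. Hence $\E\,\mathsf c(u^{k_*})^2\le K^{k_*+1}\le\epsilon^{-K_2}$ for a constant $K_2$.

Average $\lceil\epsilon^{-K_2-2}\rceil$ independent copies of $\hat{\mathsf c}$, and compare the result with the average of $\mathsf c(u^{k_*})$ along the same paths. The mean absolute error is at most $K\epsilon$. Running the method with $\epsilon/K$ in place of $\epsilon$ solves the value task.

\textbf{Cost.} Let $Q_k$ and $Q_k'$ bound the number of queries in one call of $\bu^k$ and of $\bp^k$, with $Q_{-1}=Q'_{-1}=Q_0=0$. Each sampler calls its argument at most twice, so we may take
\[
Q_k'=1+2\sum_{l=0}^kM^{k-l+1}(Q_l+Q_{l-1}),\qquad Q_{k+1}=2\sum_{l=0}^kM^{k-l+1}(Q'_l+Q'_{l-1}).
\]
By induction, $Q_k\le(9M)^{2k}$ and $Q_k'\le(9M)^{2k+1}$. Either task uses at most $\epsilon^{-K}(9M)^{2k_*}$ queries. By \eqref{params}, the logarithm of this number is at most
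\[
K\log(1/\epsilon)\Big(1+\frac{\log\nu}{\log(2/\rho)}\Big).
\]
Lemma \ref{lem_var} gives $\log\nu\le K\log(1/\epsilon)$ in general and $\log\nu\le K$ if $D=0$. This proves both bounds.
\end{proof}

\subsection{Lower Bound}\label{app_lower}

We use the notation of Section \ref{sec_examples}. Throughout, $d$ exceeds a sufficiently large absolute constant. Note that $r\le1/32$, so $\sum_{j\le i}a_j\le2a_i$.

\begin{proof}[Proof of Lemma \ref{lem_digits}]
Suppose $y(\mathbf b)\ne y(\mathbf b')$, and let $i$ be the largest index in $\{1,\dots,d-1\}$ with $b_i\ne b_i'$. Then $|y(\mathbf b)-y(\mathbf b')|\le4a_i=4ra_{i+1}$.

Subtract $x(\theta',\mathbf b')$ from $x(\theta,\mathbf b)$ term by term. The term of index $j$ has modulus at most $2a_j$, and for $j\ge2$ it is an integer multiple of $a_j$. The term of index $i+1$ equals $\pm a_{i+1}$. If $e\ge i+1$ is the index of the last nonzero term, then
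\[
|x(\theta,\mathbf b)-x(\theta',\mathbf b')|\ge a_e-4ra_e\ge a_{i+1}/2 .
\]
So $x(\theta,\mathbf b)\mapsto y(\mathbf b)$ is well defined and Lipschitz with constant $8r=\rho/2$. Its values lie in $[-a,a]$. Extend it to $\R$ with the same Lipschitz constant and truncate at $\pm a$.
\end{proof}

\begin{lemma}\label{lem_planted}
For every labelling, the problem of Section \ref{sec_examples} belongs to $\mathcal P(1,\rho)$. There are numbers $v(0)$ and $v(1)$, independent of the labelling, with $v(0)-v(1)=a_1^2/2$ and the following property. For each realisation of the labels and Bernoulli variables there are a control $\bar u$ and a number $\delta\ge0$ such that, with $\theta_0=\ind_{\ell_0=1}$,
\[
|V-v(\theta_0)|\le28a^2\delta,\qquad\|u^*-\bar u\|^2\le256a^2\delta .
\]
If $\ell_0=-1$, then $\bar u=0$ on $I_1$. If $\ell_0=1$, then $|\int_{I_1}\bar u\,dW|=a_1$. For either root label, the mean of $\delta$ is at most $9dq^{-1/2}$.
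\end{lemma}

\begin{proof}
\textbf{The class.} The vector $\sigma_t$ is bounded by $1$ and $1$-Lipschitz in $t$. The function $\tilde\ell$ is smooth, since the cutoff vanishes near the coordinate hyperplanes. It depends on $1/h$ variables and its partial derivatives of order $k\le2$ are at most $ch^{-3k}$. The Hessian of $a\tilde\ell\psi$ therefore has norm at most $cah^{-7}=ch\le\rho/2$. Hence $\nabla g$ is $\rho$-Lipschitz, and Assumption \ref{ass_data} holds with $L=1$.

The process $u-\nabla J(u)$ is the martingale integrand of $-\partial_xg(\zeta_1,X_1)$. Since $\zeta$ is uncontrolled, the It\^o isometry gives Assumption \ref{ass_conv}.

\textbf{A candidate control.} Fix the labels and the Bernoulli variables. Let $\beta^j$ be the Bernoulli vector drawn at $\nd_{j-1}$, and put
\[
b_j=\ell_{j-1}\sign\big(\beta^j\cdot\omega^j+\tfrac12\omega^j_1\big),\qquad1\le j\le d .
\]
Given $\nd_{j-1}$, this is an odd function of $\omega^j$ with values $\pm1$. So $\mathbf b=(b_1,\dots,b_d)$ is uniformly distributed, and $b_j=\int_0^1Z^j\,dW$ for a process $Z^j$ supported in $I_j$.

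Given $\nd_{j-1}$, the variable $\ell_{j-1}b_j$ is a nondecreasing function of the $\zeta^i_1$ of block $j$. Inside cell $i$ of that block, its conditional expectation is a smooth nondecreasing function of $\zeta^i_t$. Since $\sigma^i\ge0$, It\^o's formula shows that $\ell_{j-1}Z^j\ge0$. Define
\[
\bar\xi=\sum_ja_jb_j,\qquad\bar Z=\sum_ja_jZ^j,\qquad\bar u=\bar Z^+=\sum_ja_j\ind_{\ell_{j-1}=1}Z^j .
\]
The terminal state of $\bar u$ is $\bar X=\sum_ja_jb_j\ind_{\ell_{j-1}=1}$, and the statements about $I_1$ follow.

Let $E$ be the event that $\ell_j=b_j$ for all $j\ge1$ and $|\zeta^i_1|\ge h^3$ for all $i$. Let $\delta=\p(E^c)$, where the probability is over $W$ only. On $E$ we have $\bar X=x(\theta_0,\mathbf b)$, and Lemma \ref{lem_digits} gives
\[
-\partial_xg(\zeta_1,\bar X)=y(\mathbf b)+ab_d=\bar\xi .
\]
The variables $\bar X$, $\bar\xi$ and $\partial_xg(\zeta_1,\bar X)$ are always bounded by $2a$. Thus $e=\partial_xg(\zeta_1,\bar X)+\bar\xi$ has $L^2$ norm $\|e\|\le4a\sqrt\delta$.

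For any admissible $u$ we have $\langle\bar u-\bar Z,u-\bar u\rangle=\langle\bar Z^-,u\rangle\ge0$. Taylor's formula and the It\^o isometry give
\[
J(u)-J(\bar u)\ge\langle\bar u-\bar Z,u-\bar u\rangle+\frac{1-\rho}2\|u-\bar u\|^2-\|e\|\,\|u-\bar u\|\ge\frac14\|u-\bar u\|^2-\|e\|\,\|u-\bar u\| .
\]
It follows that $0\le J(\bar u)-V\le16a^2\delta$ and $\|u^*-\bar u\|\le16a\sqrt\delta$.

\textbf{The value.} By the It\^o isometry, $J(\bar u)=\E[\frac12\bar X^2+G(\bar X)-a\tilde\ell(\zeta_1)\bar X]$. For $\theta\in[0,1]$ define
\[
v(\theta)=\E\big[\tfrac12x(\theta,\mathbf b)^2+G(x(\theta,\mathbf b))-ab_d\,x(\theta,\mathbf b)\big].
\]
This does not depend on the labelling. For $\theta=\theta_0$ the two integrands agree on $E$ and are bounded by $6a^2$, so $|J(\bar u)-v(\theta_0)|\le12a^2\delta$. By Lemma \ref{lem_digits} and the independence of the $b_j$,
\[
v'(\theta)=\E\Big[a_1b_1\Big(x(\theta,\mathbf b)-\sum_ja_jb_j\Big)\Big]=a_1^2(\theta-1).
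\]
Hence $v(0)-v(1)=a_1^2/2$.

\textbf{The mean of $\delta$.} Now average over the labels and the Bernoulli variables as well. We may represent the label of a child as $\sign(s\cdot\omega+\Lambda/q)$, with an independent standard logistic variable $\Lambda$. Then $\ell_{j-1}\ell_j=\sign(\Gamma+\Gamma')$, where
\[
\Gamma=q^{-8}\beta^j\cdot\omega^j,\qquad\Gamma'=-q^{-24}\sum_k\omega^j_k+\ell_{j-1}\Lambda/q .
\]
We have $\ell_j=b_j$ whenever $|\Gamma|>q^{-1/2}\ge|\Gamma'|$.

The variable $\Gamma$ has variance $1$ and is a sum of independent symmetric terms whose third absolute moments add up to $q^{-8}$. The Berry--Esseen theorem gives $\p(|\Gamma|\le q^{-1/2})\le2q^{-1/2}$. Since $\E\Gamma'^2\le4q^{-2}$, we have $\p(|\Gamma'|>q^{-1/2})\le4/q$. Finally, $\p(|\zeta^i_1|<h^3)\le3h^{3/2}$ for each of the $1/h$ indices $i$. A union bound shows that the mean of $\delta$ is at most $6dq^{-1/2}+3\sqrt h\le9dq^{-1/2}$.
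\end{proof}

\begin{lemma}\label{lem_hide}
Suppose a randomised algorithm reads leaf labels adaptively and returns $+1$ or $-1$. Suppose that it reads at most $Q$ labels on average, for each value of $\ell_0$. Then its probabilities of returning $+1$ under $\ell_0=1$ and under $\ell_0=-1$ differ by at most $(2/q)^dQ$.
\end{lemma}

\begin{proof}
\textbf{One node.} Let $P_b$ be the joint law of the children's labels at a node with label $b$. Consider a deterministic strategy that reads $k\le q$ distinct children. The $i$-th child $\omega^{(i)}$ may depend on the earlier answers $\alpha_1,\dots,\alpha_{i-1}$. Given $s$, the answers $\alpha$ have probability
\[
\pi_\alpha(s)=\prod_{i\le k}\varsigma\big(q\,\alpha_i\,s\cdot\omega^{(i)}\big).
\]
We claim that $\sum_\alpha|\partial_{s_l}^3\pi_\alpha(s)|\le q^6$ for all $l$ and $s$. The product rule produces at most $q^3$ terms. In each term, sum over $\alpha_k,\alpha_{k-1},\dots,\alpha_1$ in this order. An undifferentiated factor sums to $1$. A factor differentiated $j\le3$ times has absolute sum at most $q^j$, because $|\varsigma^{(j)}|\le1/4$. So each term contributes at most $q^3$.

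Changing $b$ replaces $s$ by $-s$. The $s_l$ are independent and centred, so $s_l$ and $-s_l$ have the same first two moments. Also $\sum_l\E|s_l|^3\le q^{-8}$. Replace the coordinates one at a time and apply Taylor's formula, as in Lindeberg's method. This gives
\begin{equation}\label{lind}
\sum_\alpha|P_1(\alpha)-P_{-1}(\alpha)|\le\tfrac13q^6q^{-8}=\frac1{3q^2}.
\end{equation}

For a history $H$ of fewer than $q$ answers, let $p_b(H)$ be the conditional probability under $P_b$ that the next answer is $+1$. For either $b$,
\[
P_b(H)\,|p_1(H)-p_{-1}(H)|\le|P_1(H,+1)-P_{-1}(H,+1)|+|P_1(H)-P_{-1}(H)| .
\]
Summing over all such histories and using \eqref{lind}, we obtain
\begin{equation}\label{conflict}
\sum_HP_b(H)\,|p_1(H)-p_{-1}(H)|\le q\cdot\frac2{3q^2}\le\frac1q .
\end{equation}

\textbf{One level.} Consider an algorithm that reads labels at depth $j$, never the same one twice. We simulate it by one that reads labels at depth $j-1$. Attach to each node $\nd$ of depth $j-1$ its own sequence of independent uniform variables. When a child of $\nd$ is requested, take the next uniform variable of $\nd$ and answer $+1$ if it is at most $p_b(H)$. Here $b$ is the label of $\nd$, and $H$ records the earlier requests and answers at $\nd$.

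Given the labels at depth $j-1$, different families of children are independent. The answers therefore have exactly the correct joint law. The simulation has to read $b$ only when the uniform variable falls between $p_1(H)$ and $p_{-1}(H)$.

Let $n_\nd$ be the number of requests at $\nd$. Condition on the randomness of the algorithm, on all labels at depth $j-1$, and on the uniform variables of the other nodes. This determines whether $n_\nd\ge1$, and the requests at $\nd$ then follow a deterministic strategy. If the strategy stops early, extend it arbitrarily to $q$ requests. By \eqref{conflict}, the conditional probability that $b$ is read during the first $q$ requests is at most $1/q$. Hence
\[
\p(\text{the label of $\nd$ is read})\le\frac1q\,\p(n_\nd\ge1)+\p(n_\nd>q)\le\frac2q\,\E n_\nd .
\]
Summing over $\nd$ shows that the simulation multiplies the expected number of reads by at most $2/q$. It leaves the law of the output unchanged.

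\textbf{All levels.} After $d$ such steps we have an algorithm that can read only $\ell_0$, and that does so with probability at most $(2/q)^dQ$. Run it with the same randomness for the two values of $\ell_0$. The outputs agree unless $\ell_0$ is read.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
The class $\mathcal P(L,\rho)$ grows with $L$ and $\rho$, so after adjusting $c_0$ we may assume $L=1$ and $\rho\le1/2$. Suppose that $\epsilon\le a_1^2/100$. Take an algorithm that solves one of the tasks with at most $Q$ queries on average on each example of Section \ref{sec_examples}. We turn it into a test for $\ell_0$. Let $\bar\delta$ be the mean of $\delta$ in Lemma \ref{lem_planted}. Then
\[
a^2\bar\delta/a_1^2\le9dq^{-1/2}r^{-2d}\le9d\,32^{-2d},
\]
which is as small as we wish for large $d$, uniformly in $\rho$.

For the value task, return $+1$ if $\hat V<(v(0)+v(1))/2$ and $-1$ otherwise. An error implies $|\hat V-v(\theta_0)|\ge a_1^2/4$. By Markov's inequality, the error probability is at most $4(\epsilon+28a^2\bar\delta)/a_1^2\le1/4$.

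For the control task, regard $W$ as part of the randomness of the algorithm. Return $+1$ if $\int_{I_1}\hat u_t^2dt>a_1^2/64$ and $-1$ otherwise. If $\ell_0=1$, the martingale $\int\bar u\,dW$ ends block $I_1$ at $\pm a_1$. Stopping it when its quadratic variation exceeds $a_1^2/16$ and applying Chebyshev's inequality shows that
\[
\p\Big(\int_{I_1}\bar u_t^2dt\le\frac{a_1^2}{16}\Big)\le\frac1{16}.
\]
Outside this event, and always if $\ell_0=-1$, an error implies $\int_{I_1}|\hat u_t-\bar u_t|^2dt\ge a_1^2/64$. The error probability is therefore at most $1/16+128(\epsilon^2+256a^2\bar\delta)/a_1^2\le1/4$.

In both cases the test errs with probability at most $1/4$ for each root label. Each query reads at most one leaf label, so Lemma \ref{lem_hide} gives $Q\ge\frac12(q/2)^d$. Thus $\log Q\ge d^2\log(1/r)$.

The definitions of $q$, $N$ and $a$ give $\log(100/a_1^2)\le c_1d\log(1/r)$ with an absolute constant $c_1$. Given $\epsilon$, choose
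\[
d=\Big\lfloor\frac{\log(1/\epsilon)}{c_1\log(1/r)}\Big\rfloor .
\]
Then $\epsilon\le a_1^2/100$ and $n=Nd+2\le1/\epsilon$. If $c_0$ is small enough, the hypothesis $\epsilon\le(\rho/2)^{1/c_0}$ makes $d$ as large as required. Since $\log(1/r)$ and $\log(2/\rho)$ are comparable, we conclude that $\log Q\ge c_0\log^2(1/\epsilon)/\log(2/\rho)$.
\end{proof}

\end{document}
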